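# Layer-wise Partial Model Training in Wide ReLU Networks: A Rank-One Criterion and a Remedy for IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Partial Model Training (FedPMT), weak devices back-propagate only through the last layers of a shared network. Federated Averaging (FedAvg) is known to fit heterogeneous data once the network is wide enough, and we ask whether FedPMT does the same. For wide ReLU networks of any depth in the kernel regime, we prove that a layer-wise aggregation rule converges on every dataset if and only if its device-by-layer weight matrix has rank one. Every other rule, including FedPMT with two or more computation levels, has a dataset on which the loss grows to order $\sqrt m$ (logistic loss) or $m$ (square loss), where $m$ is the width. Splitting the data at random does not prevent this. On the other hand, suppose that every device trains at least one hidden layer. Then an explicit rescaling of the local losses restores square-loss convergence on large IID samples from a regular distribution, for all labels at once.

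## I. Introduction

Federated Learning (FL) trains one model on data that remain on many devices [2]. The devices differ in speed, and the slowest of them determine the length of a round. Wu, Wang and Narayana [1] proposed FedPMT to shorten this wait. Every device runs the complete forward pass, a weak device stops back-propagation early, and the server averages each layer over the devices that updated it.

Different layers are therefore trained on different data. A small model may be unable to satisfy all devices, but a wide network can fit every sample at once, and an exact fit is a fixed point of FedPMT. For FedAvg, sufficient width guarantees convergence [9], [10]. This leads to the following questions: *does a network that is wide enough to fit all the data still learn to fit them when devices stop back-propagation at different layers? If not, how much back-propagation is enough?*

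Our contributions are the following.

- We characterize the fixed layer-wise aggregation rules that converge on every dataset. They are exactly FedAvg with device weights and common layer-wise learning rates. Every other rule is defeated by two pairs of concentric circles in $\mathbb R^6$.
- We show that a classifier-only device makes training fragile. Three extra samples, with arbitrary labels, turn any stable square-loss instance into an unstable one.
- We give a remedy for IID inputs that needs no extra back-propagation. It applies as soon as every device trains the last two layers, whatever the depth.

## II. Related Work

**Layer-wise partial training:** Weak devices also train only the output-side layers in [3]–[6]. The analysis in [1] concerns strongly convex losses. It passes through an inequality stating that a masked gradient keeps a fixed share of the progress of the full gradient. FedPLT [7] assumes a related alignment condition. SALF [5] treats random stopping layers, for which aggregation can be made unbiased. FedOLF [6] allows nonconvex losses and assumes a uniform bound on the gradient error caused by freezing. We assume neither alignment nor a bounded error.

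**Over-parameterized FL:** The Neural Tangent Kernel (NTK) [8] gives convergence of FedAvg for wide networks [9], also under partial participation [10]. Randomly masked neurons are treated in [11]. The closest work is [9], whose asymmetric Gram matrix is a small perturbation of a positive definite one. Here the asymmetry survives at infinite width. The sufficiency of rank one is a routine extension of these results; its necessity and the IID theorem are our main claims.

**Tools:** Divergence caused by an asymmetric update operator is familiar from Q-learning [12]. We take the limit at initialization from [13]. Deriving the spectrum of a ReLU kernel from its endpoint expansion follows [14], and our sampling inequality follows the leverage-score method of [15].

## III. Preliminary

### A. Layer-wise Aggregation

There are $n$ samples $(x_i,y_i)$, and sample $i$ belongs to device $k(i)$ in a finite set $\mathcal K$. The loss $\ell(f,y)$ is either $\frac12(f-y)^2$, or $\log(1+e^{-yf})$ with $y=\pm1$. The global and local losses are

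$$F(\mathbf w)=\sum_i\ell(f(\mathbf w;x_i),y_i),\qquad F_k(\mathbf w)=\omega_k\sum_{i:\,k(i)=k}\ell(f(\mathbf w;x_i),y_i),$$

where $\omega_k>0$. In [1], $1/\omega_k$ is the size of the local dataset.

An *aggregation rule* for a model $\mathbf w=(W_1,\dots,W_L)$ is a nonnegative matrix $A=(a_{kl})$ with no zero row. Round $t$ has two stages.

1. Every device $k$ starts from $\mathbf w^t$ and takes $\tau$ full-batch gradient steps of size $\eta_t$ on $F_k$. It changes only the layers with $a_{kl}>0$ and obtains $(W_{k,l})_l$.
2. The server sets $W_l^{t+1}=W_l^t+\sum_k a_{kl}(W_{k,l}-W_l^t)$.

In FedPMT, device $k$ trains the layers $l\ge l_k$, and for these layers $1/a_{kl}$ is the number of devices that train layer $l$. Hence the rank of $A$ is the number of distinct values of $l_k$.

### B. Wide ReLU Networks

Let $L\ge2$ and $\phi(z)=\sqrt2\max(z,0)$. The network has hidden width $m$ and is given by

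$$z^1=W_1x,\qquad z^{l+1}=W_{l+1}\phi(z^l)/\sqrt m,\qquad f=z^L\in\mathbb R .$$

The entries of $\mathbf w^0$ are independent standard normal variables.

**Assumption 1.** The inputs are unit vectors, and $x_i\ne\pm x_j$ for $i\ne j$.

Define $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, so that $\kappa'(\cos\theta)=1-\theta/\pi$. Let $\kappa_j$ be the $j$-fold iterate of $\kappa$, with $\kappa_0(\rho)=\rho$. Write $\nabla_l$ for the gradient in $W_l$. As $m\to\infty$, we have in probability [8], [13]

$$\langle\nabla_lf(\mathbf w^0;x),\nabla_lf(\mathbf w^0;x')\rangle\to K_l(x^\top x'),\qquad K_l=\kappa_{l-1}\prod_{j=l-1}^{L-2}\kappa'\circ\kappa_j. \tag{1}$$

Fix the data, $A$, $\omega$ and $\tau$. We use two terms.

- Training *converges* if $F(\mathbf w^t)$ falls below $e^{-c\sqrt m}$ without first exceeding $1/c$.
- Training *blows up* if $F(\mathbf w^t)$ exceeds $c\sqrt m$ without first falling below $c$.

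In both cases the precise meaning is as follows. For every $\alpha>0$ there are $c,\eta_0>0$ such that, for all large $m$, with probability at least $1-\alpha$ over $\mathbf w^0$, the event occurs for every schedule with $0<\eta_t\le\eta_0$ and $\sum_t\eta_t=\infty$. The two outcomes exclude each other.

## IV. Partial Model Training in Wide Networks

### A. System Model

Device $k$ acts on the predictions through its own kernel $\Theta_k$. We define this kernel, its *slope* $s_k$, and the $n\times n$ training matrix $M$ by

$$\Theta_k=\sum_l a_{kl}K_l,\qquad s_k=\sum_l(L-l)a_{kl},\qquad M_{ij}=\omega_{k(j)}\Theta_{k(j)}(x_i^\top x_j). \tag{2}$$

Thus $s_k>0$ exactly when device $k$ trains a hidden layer.

**Proposition 1.** *The layer kernels have the following properties.*

*(a) Each $K_l$ is a power series on $[-1,1]$ with nonnegative coefficients, infinitely many of them positive. Its Gram matrix is positive definite under Assumption 1.*

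*(b) The function $\theta\mapsto K_l(\cos\theta)$ on $[0,\pi)$ extends analytically across $0$, and $K_l(\cos\theta)=1-(L-l)\theta/\pi+O(\theta^2)$.*

*(c) The functions $1,K_1,\dots,K_L$ are linearly independent.*

*Proof.* (a) The functions $\kappa'(\rho)=\frac12+\frac1\pi\arcsin\rho$ and $\kappa$ have such series, and (1) preserves the property. Entrywise powers of $(x_i^\top x_j)$ are positive semidefinite and tend to the identity, which gives definiteness.

(b) The formula for $1-\kappa(\cos\theta)$ is entire in $\theta$ and equals $\frac12\theta^2(1+O(\theta))$. Hence $\theta\mapsto\arccos\kappa(\cos\theta)$ extends analytically across $0$ and equals $\theta+O(\theta^2)$. Substitute its iterates in (1).

(c) Use induction on $L$, starting from $K_1(\rho)=\rho$ at depth one. For $l\ge2$, $K_l$ is the $(l-1)$-th kernel of depth $L-1$ composed with $\kappa$. At $\rho=-\cos\epsilon$ we have $\kappa=O(\epsilon^3)$ and $\kappa'=\epsilon/\pi$. So $K_l=K_l(-1)+O(\epsilon^3)$ for $l\ge2$, whereas $K_1$ has a nonzero term of order $\epsilon$. A linear relation therefore cannot involve $K_1$. What remains is a relation for depth $L-1$ on $(0,1)$, and hence on $(-1,1)$ by analyticity. ∎

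Let $\mathbf f^t$ be the vector of predictions at round $t$, and let $g_i^t=\partial_f\ell(f_i^t,y_i)$. We call $M$ *stable* if all its eigenvalues have positive real part.

**Lemma 1 (One round).** *For every $\varepsilon>0$ there are $\delta,\eta_0,C>0$ such that the following holds with probability tending to one as $m\to\infty$. Whenever $\eta_t\le\eta_0$ and $\|\mathbf w^t-\mathbf w^0\|\le\delta\sqrt m$,*

$$\|\mathbf w^{t+1}-\mathbf w^t\|\le C\eta_t\|\mathbf g^t\|,\qquad \|\mathbf f^{t+1}-\mathbf f^t+\tau\eta_tM\mathbf g^t\|\le\varepsilon\tau\eta_t\|\mathbf g^t\|. \tag{3}$$

**Lemma 2 (Spectral tests).**

*(a) If $M$ is stable, training with the square loss converges, and $F(\mathbf w^t)\to0$.*

*(b) If $M=H\Omega$ with $H$ positive definite and $\Omega$ positive diagonal, training converges for both losses.*

*(c) Suppose that $M^\top\mathbf v=-\lambda\mathbf v$ with $\lambda>0$ and real $\mathbf v\ne0$. With the square loss, training blows up for all labels, and the loss reaches order $m$. With the logistic loss, it blows up if $v_iy_i\ge0$ for all $i$.*

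These lemmas are proved in Appendices A and B.

### B. Convergence Analysis for Arbitrary Data

The following theorem is proved in Appendix C.

**Theorem 1.** *The following statements hold for both losses and for all $L\ge2$, $\tau$ and $\omega$.*

*(a) If $A$ has rank one, training converges on every dataset satisfying Assumption 1.*

*(b) If $A$ has rank at least two, there is a labeled dataset in $\mathbb R^6$, held by two devices and depending only on $A$, on which training blows up. It still blows up if any devices receive further samples, subject to Assumption 1, whose inputs are orthogonal to these six dimensions.*

*(c) Let $A$ have rank at least two, and assign each sample independently to device $k$ with probability $p_k>0$. There are $c>0$ and labeled datasets of arbitrarily large size $n$ on which training blows up with probability at least $1-e^{-cn}$ over the assignment.*

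Two consequences concern the design of FedPMT.

1) Positive rescalings of rows and columns preserve rank. Therefore no choice of device weights or layer-wise learning rates makes FedPMT converge on all datasets.

2) The rule in which everyone trains only the classifier has rank one, so it converges. Letting a single device also train a hidden layer destroys this guarantee.

For classifier-only devices, failure is close to every stable dataset.

**Proposition 2.** *Let the input dimension be at least three and let $M$ be stable. Suppose that $x_1$ belongs to a classifier-only device and that $s_k>0$ for some device $k$. Then one can give device $k$ three new inputs, arbitrarily close to $x_1$, so that training with the square loss blows up for all labels.*

*Proof.* Stability gives $\det M>0$. The sign of a training determinant does not depend on $\omega$, so we compute with $\omega=1$. Take unit vectors $e_1,e_2,e_3\perp x_1$ with sum zero, and put $\tilde x_a=x_1\cos\epsilon+e_a\sin\epsilon$.

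In the old columns, the row of $\tilde x_a$ equals the first row of $M$, plus $\epsilon$ times a linear function of $e_a$, plus $O(\epsilon^2)$. For the first column this uses $K_L(\cos\epsilon)=1+O(\epsilon^2)$. In the old rows, the three new columns equal a common vector plus $O(\epsilon)$. Thus, for some vector $\xi$, the Schur complement of $M$ in the enlarged matrix is

$$\begin{aligned}S_{ab}&=\Theta_k(\tilde x_a^\top\tilde x_b)-\Theta_k(x_1^\top\tilde x_b)-\epsilon\,\xi^\top e_a+O(\epsilon^2)\\&=\epsilon\Big[\frac{s_k}{\pi}\big(1-\|e_a-e_b\|\big)-\xi^\top e_a\Big]+O(\epsilon^2).\end{aligned}$$

The bracketed matrix acts as $\sqrt3\,s_k/\pi$ on $\mathbf 1^\perp$. It also has left eigenvector $\mathbf 1$, with eigenvalue $(3-2\sqrt3)s_k/\pi<0$. For small $\epsilon$, the enlarged matrix therefore has negative determinant and hence a negative eigenvalue. Apply Lemma 2(c). ∎

### C. Convergence Analysis for IID Inputs

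The datasets in Theorem 1(c) have dimension growing with $n$. When the inputs fill a space of fixed dimension, convergence can be recovered.

**Assumption 2.** The inputs are $x_i=(\sqrt{1-\beta^2}\,u_i,\beta)$, where $\beta\in(0,1)$ acts as a first-layer bias. The $u_i$ are IID on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge3$, with a density bounded above and below by positive constants. The devices $k(i)$ are IID with law $(p_k)$ and independent of the inputs.

**Theorem 2.** *Let Assumption 2 hold. Suppose that every device trains at least one hidden layer, and set*

$$\omega_k=\frac1{s_k}=\Big(\sum_l(L-l)a_{kl}\Big)^{-1}. \tag{4}$$

*Then $M$ is stable with probability tending to one as $n\to\infty$. On this event, training with the square loss converges for every label vector.*

The proof is in Appendix D. The labels may be noisy and may depend on the device.

By Proposition 1(b), $\Theta_k$ has a cusp of slope $s_k/\pi$ on the diagonal. Normalization (4) gives all devices the same cusp, so their kernels differ only by smoother terms. We show that these terms cannot push any eigenvalue across the imaginary axis, even though the smallest eigenvalues tend to zero. A classifier-only device has no cusp to match.

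## V. Numerical Example

Take $L=2$ and two devices. The weak device holds one input. The strong device holds the vertices of an equilateral triangle at angle $0.1$ around it, and $\omega=(1/3,1)$ as in [1]. On vectors that are constant on the triangle, (2) reduces to the following matrices.

| Rule | $A$ | Reduced $M$ | Smaller eigenvalue |
|---|---|---|---|
| FedAvg | $\begin{pmatrix}1/2&1/2\\1/2&1/2\end{pmatrix}$ | $\begin{pmatrix}0.9721&0.9792\\0.9792&1\end{pmatrix}$ | $0.0067$ |
| FedPMT | $\begin{pmatrix}1&1/2\\0&1/2\end{pmatrix}$ | $\begin{pmatrix}1.4490&0.4976\\1.4609&0.5\end{pmatrix}$ | $-0.0012$ |

Four samples are thus enough to separate the two algorithms.

## VI. Conclusion

Over-parameterization guarantees convergence of a layer-wise aggregation rule on all datasets exactly when the rule has rank one. On large IID samples, one trained hidden layer per device and normalization (4) are enough for the square loss.

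Our results concern full participation and the kernel regime. They make no claim about the trajectory after a blow-up has carried the weights out of that regime. It remains open whether Theorem 2 holds without (4), or with classifier-only devices.

## Appendix

### A. Proof of Lemma 1

Fix an input. Write $|v|=\|v\|/\sqrt m$ and $h^l=\phi(z^l)$. Define the backward signals by

$$v^{L-1}=W_L^\top,\qquad b^l=\phi'(z^l)\odot v^l,\qquad v^{l-1}=W_l^\top b^l/\sqrt m .$$

The gradient $\nabla_lf$ equals $b^1x^\top/\sqrt m$ for $l=1$, $b^l(h^{l-1})^\top/m$ for $1<l<L$, and $(h^{L-1})^\top/\sqrt m$ for $l=L$.

By the master theorem of [13], coordinate averages of polynomially bounded functions of $z^l$, or of $v^l$, converge at initialization to their standard normal expectations. Also, $\|W_l^0\|_{\rm op}\le3\sqrt m$ with probability tending to one. Given the hidden layers, $\mathbf f^0$ is Gaussian. By (1) and Proposition 1(a), it converges in law to a nondegenerate Gaussian vector.

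Let $\|\mathbf w-\mathbf w^0\|\le2\delta\sqrt m$, and let $\Delta$ denote the change from initialization. Forward induction gives $|\Delta z^l|=O(\delta)$. A coordinate of $z^l$ can change sign only if it starts within $\sqrt\delta$ of zero or moves by at least $\sqrt\delta$. These coordinates form a fraction $O(\sqrt\delta)$. Cauchy–Schwarz and the bounded fourth moment of $v^l(\mathbf w^0)$ then give

$$|\Delta\phi'(z^l)\odot v^l(\mathbf w^0)|=O(\delta^{1/8}).$$

Backward induction gives $|\Delta b^l|=O(\delta^{1/8})$, and so $\|\Delta\nabla f\|=O(\delta^{1/8})$ throughout the ball. The function $f$ is locally Lipschitz, and back-propagation gives its gradient almost everywhere. Therefore

$$\mathbf w\mapsto f(\mathbf w;x_i)-\langle\nabla f(\mathbf w^0;x_i),\mathbf w\rangle\quad\text{is }O(\delta^{1/8})\text{-Lipschitz on the ball.} \tag{A1}$$

Since $\partial_f\ell$ is 1-Lipschitz, $\mathbf g$ is $O(1)$-Lipschitz there, and $\|\mathbf g^t\|=O(\delta\sqrt m)$. For small $\eta_0$, induction over the $\tau$ steps shows that all local iterates and $\mathbf w^{t+1}$ lie within $O(\eta_t\|\mathbf g^t\|)$ of $\mathbf w^t$. In particular they stay in the ball. Each local step of device $k$ in a trained layer $l$ is then

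$$-\eta_t\omega_k\sum_{j:\,k(j)=k}g_j^t\,\nabla_lf(\mathbf w^0;x_j)+O\big((\delta^{1/8}+\eta_t)\eta_t\|\mathbf g^t\|\big).$$

Sum these steps with the weights $a_{kl}$, and apply (A1) and (1). Taking $\delta$ and $\eta_0$ small gives (3). ∎

### B. Proof of Lemma 2

Let $T\le\infty$ be the first round with $\|\mathbf w^T-\mathbf w^0\|>\delta\sqrt m$, so that (3) holds for $t<T$. Put $h_t=\tau\eta_t$. In each part, $\varepsilon$ and $\eta_0$ are chosen small enough, and constants do not depend on $m$.

We use Lyapunov's theorem: if all eigenvalues of a real matrix $X$ have real part greater than $\sigma$, then some inner product satisfies $\langle r,Xr\rangle\ge\sigma'|r|^2$ with $\sigma'>\sigma$.

**(a)** Here $\mathbf g=\mathbf f-\mathbf y$. In a Lyapunov norm, (3) gives $|\mathbf g^{t+1}|\le(1-\gamma h_t)|\mathbf g^t|$ with $\gamma>0$. The total movement of the weights is $O(\sum_th_t|\mathbf g^t|)=O(|\mathbf g^0|)$, which is bounded in probability. Hence $T=\infty$ for large $m$, and $\mathbf g^t\to0$.

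**(b)** The matrix $M$ is similar to $\Omega^{1/2}H\Omega^{1/2}$, so (a) covers the square loss. For the logistic loss, let $\Phi_t=\sum_i\Omega_{ii}\ell(f_i^t,y_i)$. Smoothness of $\ell$ and (3) give

$$\Phi_{t+1}\le\Phi_t-\gamma h_t\|\mathbf g^t\|^2 .$$

Since $|\partial_f\ell|=1-e^{-\ell}$, we have $\|\mathbf g^t\|\ge c\min(\Phi_t,1)$. If $T=\infty$, it follows that $\Phi_t\to0$. Otherwise,

$$\delta\sqrt m\le C\sum_{t<T}\frac{\Phi_t-\Phi_{t+1}}{\min(\Phi_t,1)}\le C\big(\Phi_0+\log_+(1/\Phi_T)\big),$$

so $\Phi_T\le e^{-c\sqrt m}$. Finally, $\Phi$ and $F$ agree up to constant factors.

**(c), logistic loss.** Normalize $\|\mathbf v\|_1=1$. Then $V_t=\mathbf v^\top\mathbf f^t=\sum_i|v_i|y_if_i^t$ is an average of margins. Hence $F(\mathbf w^t)\ge\log(1+e^{-V_t})$. Choose $R$ so that $V_0\le R$ with probability at least $1-\alpha/2$. By (3),

$$V_{t+1}-V_t\le h_t\Big(-\lambda\sum_i\frac{|v_i|}{1+e^{y_if_i^t}}+\varepsilon\sqrt n\Big).$$

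If $V_t\le R$, some margin in the support of $\mathbf v$ is at most $R$. The right side is then at most $-\gamma h_t$ for a constant $\gamma>0$. Thus $V_t\le R-\gamma\sum_{s<t}h_s$ for $t\le T$.

Predictions are bounded on the ball, so $T<\infty$. Since $\|\mathbf g^t\|\le\sqrt n$, leaving the ball requires $\sum_{s<T}h_s\ge c\sqrt m$. This proves blow-up.

**(c), square loss.** Choose $\sigma\in(0,\lambda)$ that is not the real part of an eigenvalue of $-M$. Split $\mathbf g=\mathbf a+\mathbf b$ along the invariant subspaces of $-M$ whose eigenvalues have real parts above and below $\sigma$. The first subspace is nonzero. In Lyapunov norms, for some $\gamma>0$ and all small $h$,

$$|(I-hM)\mathbf a|\ge(1+h(\sigma+\gamma))|\mathbf a|,\qquad |(I-hM)\mathbf b|\le(1+h(\sigma-\gamma))|\mathbf b|.$$

The limit law of $\mathbf f^0$ is nondegenerate. So for some $R\ge1$, with probability at least $1-\alpha/2$, we have $|\mathbf a^0|\ge1/R$ and $|\mathbf b^0|\le R|\mathbf a^0|$.

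While $|\mathbf b^t|\le R|\mathbf a^t|$, both components of the error in (3) have norm at most $\gamma h_t|\mathbf a^t|$. Therefore

$$|\mathbf a^{t+1}|\ge(1+\sigma h_t)|\mathbf a^t|,\qquad |\mathbf b^{t+1}|\le(1+\sigma h_t)R|\mathbf a^t|\le R|\mathbf a^{t+1}|.$$

These inequalities persist up to $T$ and force $T<\infty$. With (3), they also give $|\mathbf a^{t+1}|-|\mathbf a^t|\ge c\|\mathbf w^{t+1}-\mathbf w^t\|$. Hence $|\mathbf a^T|\ge c\delta\sqrt m$, and $F(\mathbf w^T)\ge c'm$. ∎

### C. Proof of Theorem 1

**(a)** Write $a_{kl}=b_kr_l$ with $b_k>0$ and $r_l\ge0$. Then $M=H\Omega$, where $H$ is the Gram matrix of $\sum_lr_lK_l$ and $\Omega_{jj}=\omega_{k(j)}b_{k(j)}$. Apply Proposition 1(a) and Lemma 2(b).

**(b)** Choose devices $k,k'$ whose rows are not proportional. Put $P=\Theta_k-\Theta_k(0)$ and $Q=\Theta_{k'}-\Theta_{k'}(0)$. By Proposition 1, these functions are positive on $(0,1]$ and are not proportional.

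• *Choosing two circles.* For polar angles $a,b\in(0,\pi/4)$ on $\mathbb S^2$, define

$$\bar P(a,b)=\frac1{2\pi}\int_0^{2\pi}P(\cos a\cos b+\sin a\sin b\cos\varphi)\,d\varphi ,$$

and define $\bar Q$ likewise. Both functions are positive and symmetric. The integrands are uniformly Lipschitz in $(a,b)$ by Proposition 1(b), and they are smooth for $0<\varphi<2\pi$. Dominated convergence shows that $\bar P$ and $\bar Q$ are $C^1$.

Let $p(a)=\bar P(a,a)$ and $q(a)=\bar Q(a,a)$. For any constant $\mu$, the function $(P-\mu Q)(\cos\theta)$ is analytic at $0$ and not identically zero. It therefore has a strict sign on some interval $(0,\theta_0)$. Hence $p(a)\ne\mu q(a)$ when $2a<\theta_0$, and so $p/q$ is not constant.

Now put

$$D(a,b)=\bar P(a,a)\bar Q(b,b)-\bar P(a,b)\bar Q(a,b).$$

We have $D(a,a)=0$, and symmetry gives

$$\partial_bD(a,b)\big|_{b=a}=\tfrac12\big(p(a)q'(a)-p'(a)q(a)\big).$$

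This is nonzero for some $a$, so $D(a,b)<0$ for some $b\ne a$. Fix such $a,b$, and replace the integrals by averages over $\varphi=2\pi j/N$. For large $N$ we still have $D(a,b)<0$.

• *Constructing the dataset.* Write $\mathbb R^6=\mathbb R^3\oplus\mathbb R^3$. In each summand, give device $k$ the $N$ points with polar angle $a$ and longitudes $2\pi j/N$. Give device $k'$ the corresponding points with polar angle $b$. In the first summand, label these two polygons $+1$ and $-1$, respectively. In the second, reverse the labels. Assumption 1 holds.

• *Finding the eigenvector.* The matrix

$$N\begin{pmatrix}\omega_k\bar P(a,a)&\omega_k\bar P(a,b)\\ \omega_{k'}\bar Q(a,b)&\omega_{k'}\bar Q(b,b)\end{pmatrix} \tag{C1}$$

has negative determinant, so it has an eigenvalue $-\lambda<0$. Its entries are positive, so the eigenvector $(\xi,\xi')$ can be taken with $\xi>0>\xi'$.

Let $\mathbf v$ equal $\xi,\xi'$ on the first two polygons, $-\xi,-\xi'$ on the other two, and zero on any further samples. Then $v_iy_i\ge0$ and $\sum_iv_i=0$. Consequently,

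$$(M^\top\mathbf v)_j=\omega_{k(j)}\sum_iv_i\big[\Theta_{k(j)}(x_i^\top x_j)-\Theta_{k(j)}(0)\big].$$

Orthogonal inputs contribute nothing to this sum. It therefore vanishes when $j$ is one of the further samples. On each pair of polygons it is given by (C1). Hence $M^\top\mathbf v=-\lambda\mathbf v$, and Lemma 2(c) applies.

**(c)** Take $n/(4N)$ copies of this labeled set in mutually orthogonal subspaces. Each copy independently receives the assignment used in (b) with probability $(p_kp_{k'})^{2N}$. By (b), one such copy is enough. ∎

### D. Proof of Theorem 2

Constants in $\lesssim$ and $\asymp$ do not depend on $n$. View the kernels as functions of $t=u^\top u'$ through $x^\top x'=\beta^2+(1-\beta^2)t$, and set

$$\Psi=\sum_kp_k\Theta_k/s_k,\qquad E_k=\Theta_k/s_k-\Psi .$$

Let $G$ and $\mathbf E_k$ be their Gram matrices. Almost surely $G$ is positive definite. Put $C_k=G^{-1}\mathbf E_k$ and $\Xi_k=\operatorname{diag}(\mathbf 1[k(j)=k]-p_k)$. Since $\sum_kp_kE_k=0$, for $\operatorname{Re}z\ge0$ we have

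$$zI+M=(zI+G)(I+R_zB),\qquad R_z=(zI+G)^{-1}G,\qquad B=\sum_kC_k\Xi_k .$$

Here $\|R_z\|\le1$ and $\|\Xi_k\|\le1$. It suffices to prove, for all $k,k'$, that

$$\sup_{\operatorname{Re}z\ge0}\|C_k\Xi_kR_zC_{k'}\|\to0\quad\text{in probability.} \tag{D1}$$

Indeed, (D1) gives $\|(R_zB)^2\|<1$ on the closed right half-plane with probability tending to one. Then $zI+M$ is invertible there, which means that $M$ is stable.

• *Spectra of the kernels.* The value $x^\top x'$ stays away from $-1$. By Proposition 1(a) and (b), for any integer $r$,

$$\Theta_k/s_k=-c_0(1-t)^{1/2}+\sum_{j=1}^rc_{kj}(1-t)^{j+1/2}+\psi_k(t),\qquad \psi_k\in C^r[-1,1].$$

The coefficient $c_0=\sqrt{2(1-\beta^2)}/\pi$ does not depend on $k$. This is where (4) is used.

By the Funk–Hecke formula, for noninteger $\gamma>0$ the kernel $(1-t)^\gamma$ acts on spherical harmonics of degree $\nu$ with eigenvalue

$$c_{\gamma,d}\,\frac{\Gamma(\nu-\gamma)}{\Gamma(-\gamma)\Gamma(\nu+\gamma+d)},\qquad c_{\gamma,d}>0 .$$

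This has order $\nu^{-2\gamma-d}$. For even $r$, applying the spherical Laplacian $r/2$ times shows that $\psi_k$ has eigenvalues $O(\nu^{-r})$. Take $r\ge d+3$.

Every coefficient of the power series of $\Psi$ in $t$ is positive, by Proposition 1(a) and $\beta>0$. Hence every eigenvalue $\mu_\nu$ of $\Psi$ is positive. Writing the eigenvalues of $E_k$ as $e_{k\nu}\mu_\nu$, we obtain

$$\mu_\nu\asymp(1+\nu)^{-d-1},\qquad |e_{k\nu}|\lesssim(1+\nu)^{-2}. \tag{D2}$$

• *A sampling inequality.* Let $g_\nu$ be the degree-$\nu$ component of a function $g$ on $\mathbb S^d$. Let $\|\cdot\|_2$ refer to the uniform probability measure. Then $\sup|g_\nu|\le\sqrt{D_\nu}\|g_\nu\|_2$, where $D_\nu\lesssim(1+\nu)^{d-1}$ is the dimension of the space of harmonics. The reproducing kernel norm of $\Psi$ is $\|g\|_{\mathcal H}^2=\sum_\nu\|g_\nu\|_2^2/\mu_\nu$. Set

$$\zeta=(n^{-1}\log^2n)^{(d+1)/d},\qquad \|g\|_*^2=\|g\|_2^2+\zeta\|g\|_{\mathcal H}^2 .$$

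We claim that, with probability tending to one,

$$\frac1n\sum_ig(u_i)^2+\zeta\|g\|_{\mathcal H}^2\asymp\|g\|_*^2\qquad\text{for all }g\in\mathcal H. \tag{D3}$$

Cauchy–Schwarz and (D2) give

$$\sup|g|^2\le\|g\|_*^2\sum_\nu\frac{D_\nu\mu_\nu}{\mu_\nu+\zeta}\lesssim\frac{n}{\log^2n}\|g\|_*^2 .$$

First restrict to degrees at most $n^2$, a space of dimension $O(n^{2d})$. Relative to $\|\cdot\|_*$, the independent forms $n^{-1}(g(u_i)^2+\zeta\|g\|_{\mathcal H}^2)$ have norm $O(\log^{-2}n)$. By the density bounds, their expected sum has eigenvalues between two positive constants.

We apply the matrix Chernoff bound [16] in the following form. Suppose that independent positive semidefinite $D\times D$ matrices have norm at most $b$, and that their expected sum has spectrum in $[c,C]$. Then their sum has spectrum in $[c/2,2C]$, except with probability at most $2De^{-c/(8b)}$. This proves (D3) for the low degrees.

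The part $g'$ of $g$ with degrees above $n^2$ satisfies $\sup|g'|^2\lesssim n^{-2}\|g'\|_{\mathcal H}^2\le\zeta\|g'\|_{\mathcal H}^2$. The two parts are orthogonal in $\mathcal H$, so the triangle inequality extends (D3) to all $g$.

• *Bounding interpolants.* By a union bound, with probability tending to one the $u_i$ are separated by $q=n^{-2/d}/\log n$. From now on, fix inputs that satisfy this and (D3).

For a unit vector $\mathbf r\in\mathbb R^n$, the function $g^{\mathbf r}=\sum_j(G^{-1}\mathbf r)_j\Psi(\cdot,u_j)$ is the interpolant of $\mathbf r$ with least $\mathcal H$-norm. Another interpolant is $\chi=\sum_ir_i\chi_i$, where the $\chi_i$ are rescaled smooth bumps of radius $q/3$ with $\chi_i(u_i)=1$. Their supports are disjoint. Using (D2), Cauchy–Schwarz and the Sobolev norm of integer order $d+1$, we get

$$\mathbf r^\top G^{-1}\mathbf r=\|g^{\mathbf r}\|_{\mathcal H}^2\lesssim\|\chi\|_2\|\chi\|_{H^{d+1}}\lesssim q^{d/2}q^{d/2-d-1}=q^{-1}.$$

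Thus $\lambda_{\min}(G)\gtrsim q$, while $\lambda_{\max}(G)\lesssim n$. By (D3),

$$\|g^{\mathbf r}\|_*^2\lesssim\Lambda/n,\qquad \Lambda=1+n\zeta/q=n^{1/d+o(1)}. \tag{D4}$$

• *Separating low and high degrees.* We have

$$(C_k^\top\mathbf r)_j=\sum_\nu e_{k\nu}\,g^{\mathbf r}_\nu(u_j).$$

Let $J=n^{1/(2d)+1/d^2}$. Split this sum into $\nu\le J$ and $\nu>J$, and write $C_k=C_k^{\rm lo}+C_k^{\rm hi}$ accordingly. Applying (D3) to each part, and then (D2) and (D4), gives

$$\|C_k^{\rm lo}\|\lesssim\Lambda^{1/2},\qquad \|C_k^{\rm hi}\|\lesssim\Lambda^{1/2}J^{-2}.$$

Every term of (D1) with a high-degree factor is therefore $O(\Lambda J^{-2})=n^{-2/d^2+o(1)}$, uniformly in $z$.

For the low degrees, let $\mathbf e_j$ be the $j$-th coordinate vector. The pointwise bound on $g_\nu$, Cauchy–Schwarz and (D4) give

$$\|C_k^{\rm lo}\mathbf e_j\|^2=\sup_{\|\mathbf r\|=1}\Big|\sum_{\nu\le J}e_{k\nu}g_\nu^{\mathbf r}(u_j)\Big|^2\lesssim\frac{\Lambda V}{n},\qquad V=\sum_{\nu\le J}(1+\nu)^{d-5}. \tag{D5}$$

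• *Averaging over the assignment.* Let $\Pi$ be an orthogonal projection that depends only on the inputs. The diagonal entries of $\Xi_k$ are independent and centered, with variance at most one. Hence, by (D5),

$$\mathbb E\|C_k^{\rm lo}\Xi_k\Pi C_{k'}^{\rm lo}\|_F^2\le\sum_j\|C_k^{\rm lo}\mathbf e_j\|^2\,\|\mathbf e_j^\top\Pi C_{k'}^{\rm lo}\|^2\lesssim\frac{\Lambda V}{n}\|C_{k'}^{\rm lo}\|_F^2\lesssim\frac{\Lambda^2V^2}{n}. \tag{D6}$$

Let $\Pi_s$ be the spectral projection of $G$ onto the eigenvalues above $s$. Then

$$R_z=\frac{\lambda_{\min}}{z+\lambda_{\min}}I+\int_{\lambda_{\min}}^{\lambda_{\max}}\frac{z}{(z+s)^2}\,\Pi_s\,ds .$$

For $\operatorname{Re}z\ge0$, the first coefficient has modulus at most one, and $|z|/|z+s|^2\le1/(2s)$. Since $\log(\lambda_{\max}/\lambda_{\min})\lesssim\log n$, (D6) yields

$$\mathbb E\sup_{\operatorname{Re}z\ge0}\|C_k^{\rm lo}\Xi_kR_zC_{k'}^{\rm lo}\|\lesssim\frac{\Lambda V\log n}{\sqrt n}.$$

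The right side is $n^{-1/6+o(1)}$ for $d=3$ and $n^{-4/d^2+o(1)}$ for $d\ge4$. Markov's inequality proves (D1), so $M$ is stable with probability tending to one. Since $M$ does not involve the labels, Lemma 2(a) completes the proof. ∎
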